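# The exact tolerance threshold and worst-case rate of the Gauss-Newton method with approximate projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case local behavior of the Gauss-Newton method with approximate projections of Gonçalves and Menezes, near a stationary point at which the derivative is injective. Let $\theta$ be the projection tolerance and $\lambda$ the scaled residual. Under their majorant condition, we prove local R-linear convergence whenever $\sqrt2\,\theta<1$ and $\lambda^2+4\theta^2(\sqrt2-\theta)^2<1$, with an explicit radius and rate. The condition and the rate do not involve the condition number of the derivative. For every $\theta\in(0,1)$, both are exact in the worst case over all problems satisfying the hypotheses and all steps accepted by the method. When the derivative is Lipschitz continuous and $\lambda$ is defined by its Lipschitz constant, the exact condition becomes $\lambda+2\theta^2<1$, and the exact rate has a closed form.

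**Keywords:** Constrained nonlinear least squares; Gauss-Newton method; approximate projection; majorant condition; exact worst-case rate.

## 1 Introduction

We consider the problem

$$\min_{x\in C}\ \tfrac12\|F(x)\|^2. \tag{1}$$

Here $\mathbb X,\mathbb Y$ are Hilbert spaces, $F:\Omega\to\mathbb Y$ is continuously differentiable on an open set $\Omega\subseteq\mathbb X$, and $C\subset\Omega$ is nonempty, closed and convex.

The proximal Gauss-Newton method of Salzo and Villa [12] projects each Gauss-Newton point onto $C$ in the metric $F'(x_k)^*F'(x_k)$. Its local convergence was studied further in [1, 3], and [3] carries over the majorant technique used for unconstrained problems in [5]. For smooth constrained problems with exactly solved subproblems, the local rate is characterized in [11].

Since the projection can be expensive, Gonçalves and Menezes [8] introduced the method GNM-AP, which accepts an approximate projection with relative tolerance $\theta$. Let $x_*$ be a stationary point at which $F'$ is injective with closed image, and let $\kappa$ be the condition number of $F'(x_*)$. Given a majorant function $f$ for $F$, put $\lambda=\|F(x_*)\|\,\|F'(x_*)^\dagger\|\,D^+f'(0)$. Their main result [8, Theorem 3] gives local linear convergence when

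$$\big[(1+\sqrt2)\kappa+1\big]\lambda+(\kappa+1)\theta<1. \tag{2}$$

For the value $\theta=1/3$ used in their experiments, (2) requires $\kappa<2$ and $\lambda<0.098$. We know of no weaker condition for this method with a nonzero residual and a fixed positive tolerance.

Our first goal is to find the weakest condition that can replace (2). Keeping the other hypotheses of [8], we prove local R-linear convergence when

$$\sqrt2\,\theta<1\qquad\text{and}\qquad \lambda^2+4\theta^2(\sqrt2-\theta)^2<1. \tag{3}$$

For $\theta=1/3$, this allows every $\kappa$ and every $\lambda\le0.693$. The asymptotic rate is at most the number $Q(\lambda,\theta)$ defined in (5). The convergence ball is explicit, and it contains that of [8] whenever (2) holds. For every $\theta\in(0,1)$, we construct problems on which the rate $Q(\lambda,\theta)$ is attained if (3) holds, and on which linear convergence fails if it does not.

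Our second goal is to settle the same questions when $F'$ is Lipschitz continuous near $x_*$. The majorant condition only compares points on a common ray from $x_*$, and this affects the answer when $\theta>0$. With $\lambda$ defined by the Lipschitz constant, the exact condition and rate are

$$\lambda+2\theta^2<1,\qquad \widehat Q(\lambda,\theta):=\frac{\lambda+\sqrt{\lambda^2+4\theta^2(1-\theta^2)}}{2(1-\theta^2)}. \tag{4}$$

Throughout, "exact" refers to the worst case over all steps that pass the acceptance test of GNM-AP. A particular inner solver may do better.

The analysis in [8] compares the approximate projection with the exact one. We instead evaluate the acceptance test at convex combinations of $x_*$, the previous iterate and the *next* iterate, and sum the results with geometric weights. This device comes from the noncausal Zames-Falb multipliers used for exponential stability in control theory [6, 13]; see [9] for the use of such multipliers in optimization. In the Lipschitz case we use the familiar approximate monotonicity of $\varepsilon$-subdifferentials [4]. Tight analyses of inexact proximal steps have been given in [2] for convex minimization, and in [10] for a different error criterion. They do not treat the Gauss-Newton iteration.

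Section 2 fixes notation and studies the function $Q$. Section 3 states the method and the main theorem, which is proved in Subsection 3.1. Section 4 treats Lipschitz continuous derivatives. Section 5 shows that the conditions and rates cannot be improved.

## 2 Notation and preliminary results

A complex Hilbert space is regarded as a real one, with the real part of its inner product. We write $B(x,t)$ for an open ball, $A^*$ and $A^\dagger$ for the adjoint and the Moore-Penrose inverse of an operator $A$, and $D^+$ for the right derivative. For an invertible positive self-adjoint operator $H$, we set $\langle u,v\rangle_H=\langle u,Hv\rangle$ and denote the associated norm by $\|\cdot\|_H$. We also put $\sigma(x):=\|x-x_*\|$.

### 2.1 The rate function

For $\lambda\ge0$, $\theta\in[0,1)$ and $\mu\in(0,1)$, let

$$s_\mu:=\frac{2\theta^2}{1-\mu},\qquad A_\mu:=2-2\theta^2-\mu,\qquad B_\mu:=2\theta^2+\mu s_\mu^2+\frac{\lambda^2}{\mu},$$

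and define

$$Q(\lambda,\theta):=\inf\Big\{\sqrt{B_\mu/A_\mu}\ :\ 0<\mu<1,\ A_\mu>0\Big\}. \tag{5}$$

The function $Q$ is nondecreasing in each argument. For $\sqrt2\theta<1$ it is an infimum of continuous functions over the fixed interval $(0,1)$, so it is upper semicontinuous there. Letting $\mu\to1$ and $\mu\to0$, respectively, we find

$$Q(\lambda,0)=\lambda,\qquad Q(0,\theta)=\theta/\sqrt{1-\theta^2}.$$

**Lemma 1.** *The following statements hold.*

**i)** *$Q(\lambda,\theta)<1$ if and only if (3) holds.*

**ii)** *If $\lambda,\theta>0$, the infimum in (5) is attained at some $\mu$. The numbers $q=Q(\lambda,\theta)$ and $s=s_\mu$ then satisfy*

$$q^2(1-\theta^2-\mu)=\theta^2+\frac{\mu s^2}{1-\mu},\qquad s\le\frac{2q^2}{1+q^2}. \tag{6}$$

*Proof.* (i) We have $Q<1$ exactly when $B_\mu<A_\mu$ for some $\mu\in(0,1)$, that is, when

$$\lambda^2<\Phi(\mu):=\mu(2-4\theta^2-\mu)-\mu^2s_\mu^2 .$$

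If $2\theta^2\ge1$, then $\Phi<0$. If $\theta=0$, then $\sup\Phi=1$. In the remaining case put $s=\sqrt2\theta\in(0,1)$. The function $\Phi$ is concave and $\Phi'(1-s)=0$, so its maximum is

$$\Phi(1-s)=(1-s)^2(1+2s-s^2)=1-4\theta^2(\sqrt2-\theta)^2. \tag{7}$$

(ii) The ratio $B_\mu/A_\mu$ tends to $+\infty$ at both ends of the admissible interval, so a minimizer exists. At that point the nonpositive function $\mu\mapsto\mu(q^2A_\mu-B_\mu)$ vanishes, and hence so does its derivative. Since $(\mu s_\mu)'=s_\mu/(1-\mu)$, this gives the equality in (6). It follows that $q^2(1-\mu)\ge\theta^2(1+q^2)$, which is the inequality in (6). □

The next lemma shows how $Q$ arises as a rate.

**Lemma 2.** *Let $D$ be a convex subset of a real space with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. Assume that $0\in D$ and that $\ell$ is a linear functional with $\ell\ge0$ on $D$. Let $\lambda>0$ and $\theta\in(0,1)$. Suppose that $\{e_k\}_{k\ge0}\subset D$ satisfies*

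$$\ell(e_k-z)+(e_k,e_k-z)\le\lambda|e_{k-1}|\,|e_k-z|+\theta^2|e_k-e_{k-1}|^2\qquad\forall\, z\in D,\ k\ge1. \tag{8}$$

*Then $\sum_k q^{-2k}|e_k|^2<\infty$ for every $q>Q(\lambda,\theta)$.*

*Proof.* Take $\mu$ and $s=s_\mu$ from Lemma 1(ii). Since $q>Q(\lambda,\theta)$, we have

$$A_\mu-q^{-2}B_\mu>0,\qquad s(1+q^{-2})\le2. \tag{9}$$

Fix $N\ge1$. Put $u_k=e_k$ for $0\le k\le N$, and $u_{N+1}=0$. For $1\le k\le N$, the point

$$z_k:=\tfrac s2\,(u_{k-1}+q^{-2}u_{k+1})$$

lies in $D$, by (9) and because $0\in D$. The vector $u_k-z_k$ is the midpoint of $u_k-su_{k-1}$ and $u_k-sq^{-2}u_{k+1}$. Young's inequality and the convexity of $|\cdot|^2$ therefore give

$$2\lambda|u_{k-1}||u_k-z_k|\le\frac{\lambda^2}{\mu}|u_{k-1}|^2+\frac\mu2|u_k-su_{k-1}|^2+\frac\mu2|u_k-sq^{-2}u_{k+1}|^2 .$$

Set $n_k=q^{-2k}|u_k|^2$, $l_k=q^{-2k}\ell(u_k)\ge0$ and $p_k=q^{-2k}(u_k,u_{k-1})$. Take $z=z_k$ in (8), multiply by $2q^{-2k}$, and insert the last inequality. The terms in $p_k$ and $p_{k+1}$, collected on the left, are

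$$-s(1-\mu)(p_k+p_{k+1})+4\theta^2p_k=2\theta^2(p_k-p_{k+1}).$$

Thus

$$2l_k-s(q^{-2}l_{k-1}+l_{k+1})+A_\mu n_k+2\theta^2(p_k-p_{k+1})\le q^{-2}\Big[\Big(2\theta^2+\frac{\lambda^2}\mu\Big)n_{k-1}+\frac{\mu s^2}2(n_{k-1}+n_{k+1})\Big].$$

Sum over $k=1,\dots,N$, noting that $l_{N+1}=n_{N+1}=p_{N+1}=0$. By (9), the terms containing the $l_j$ add up to at least $-sq^{-2}l_0$. The right-hand sides add up to at most $q^{-2}B_\mu\sum_{k=0}^Nn_k$. Hence

$$(A_\mu-q^{-2}B_\mu)\sum_{k=1}^Nn_k\le q^{-2}(B_\mu n_0+sl_0)-2\theta^2p_1 .$$

This bound does not depend on $N$, which proves the lemma. □

## 3 The method and its local convergence

We recall the method of [8].

**GNM-AP**

**Step 0.** Choose $x_0\in C$ and tolerances $\theta_k\ge0$. Set $k=0$.

**Step 1.** Put $H_k=F'(x_k)^*F'(x_k)$ and $y_k=x_k-H_k^{-1}F'(x_k)^*F(x_k)$.

**Step 2.** Find any $x_{k+1}\in C$ such that
$$\langle y_k-x_{k+1},z-x_{k+1}\rangle_{H_k}\le\theta_k^2\|x_{k+1}-x_k\|_{H_k}^2\qquad\forall\, z\in C.$$

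**Step 3.** Stop if $x_{k+1}=x_k$. Otherwise increase $k$ by one and return to Step 1.

**Remark 1.** If $H_k$ is invertible, the exact projection of $y_k$ passes the test in Step 2, so the iteration can be carried out. With $x=x_k$, $x_+=x_{k+1}$ and $\theta=\theta_k$, the test reads

$$\langle F(x)+F'(x)(x_+-x),\,F'(x)(x_+-z)\rangle\le\theta^2\|F'(x)(x_+-x)\|^2\qquad\forall\, z\in C. \tag{10}$$

If the method stops, we continue the sequence by repeating its last term, which preserves (10). Any sequence obtained in this way is called a *run*.

As in [8], we make the following assumptions.

**(A1)** The point $x_*\in C$ satisfies $\langle F'(x_*)^*F(x_*),z-x_*\rangle\ge0$ for all $z\in C$, and $F'(x_*)$ is injective with closed image.

**(A2)** $\theta_k\le\bar\theta<1$ for all $k$.

Given $R>0$, we use the constants

$$c:=\|F(x_*)\|,\quad\beta:=\|F'(x_*)^\dagger\|,\quad\kappa:=\beta\|F'(x_*)\|,\quad\delta:=\sup\{t\in[0,R):B(x_*,t)\subset\Omega\}.$$

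**Theorem 3.** *Assume (A1) and (A2). Let $f:[0,R)\to\mathbb R$ be continuously differentiable and satisfy*

$$\beta\|F'(x)-F'(x_*+\tau(x-x_*))\|\le f'(\sigma(x))-f'(\tau\sigma(x)) \tag{11}$$

*for all $x\in B(x_*,\delta)$ and $\tau\in[0,1]$. Put $\lambda:=c\beta D^+f'(0)$ and $s:=\sqrt2\,\bar\theta$, and suppose that*

**h1)** *$f(0)=0$ and $f'(0)=-1$;*

**h2)** *$f'$ is convex and strictly increasing;*

**h3)** *$s<1$ and $\lambda^2+4\bar\theta^2(\sqrt2-\bar\theta)^2<1$.*

*Let $\nu:=\sup\{t\in[0,R):f'(t)<0\}$ and $\bar t:=\min\{\nu,\delta\}$. For $t\in[0,\nu)$, define*

$$\omega=\omega(t):=f'(t)+1,\qquad \eta=\eta(t):=\frac{c\beta\,\omega}{t(1-\omega)}+\frac{tf'(t)-f(t)}t,\qquad\eta(0):=\lambda,$$

$$\Theta(t):=\frac{s^2(2-s)(1+\omega)^2+\eta^2/(1-s)}{(1+s-s^2)(1-\omega)^2},\qquad K(t):=1+\frac{s(\kappa+\omega)}{\sqrt{1-s}\,(1-\omega)},$$

$$\chi(t,\theta):=\frac{\eta+\theta(\kappa+\omega)}{(1-\theta)(1-\omega)} .$$

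*Then the following statements hold.*

**i)** *$\Theta(t)<1$ for all small $t>0$. Let $t\in(0,\bar t)$ satisfy $\Theta(t)<1$, and let $x_0\in C$ satisfy $\sigma(x_0)\le t/K(t)$. Then GNM-AP is well defined, and every run satisfies*

$$\|x_k-x_*\|\le K(t)\,\max\{s,\Theta(t)\}^{(k-1)/2}\,\|x_0-x_*\|,\qquad k\ge1. \tag{12}$$

**ii)** *Let $x_0\in C\cap B(x_*,\bar t)$ satisfy $\chi(\sigma(x_0),\bar\theta)<1$. Then GNM-AP is well defined, and every run satisfies*

$$\|x_{k+1}-x_*\|\le\chi(\sigma(x_k),\theta_k)\|x_k-x_*\|\le\chi(\sigma(x_0),\bar\theta)\|x_k-x_*\|,\qquad k\ge0. \tag{13}$$

**iii)** *Every run that converges to $x_*$, in particular every run in (i) or (ii), satisfies*

$$\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le Q(\lambda,\theta_\infty)<1,\qquad\text{where }\theta_\infty:=\limsup_{k\to\infty}\theta_k. \tag{14}$$

**Remark 2.** Theorem 3 contains [8, Theorem 3]. Indeed, (2) with $\theta=\bar\theta$ implies $\lambda<1-s$, and this implies **h3** by (7). Moreover, the quotient required to be less than one in the definition of the radius [8, (17)] equals

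$$\chi(t,\bar\theta)+\frac{(\kappa-1+2\omega)\,[tf'(t)-f(t)]+(1+\sqrt2)\,c\beta\,\omega\,(\kappa+\omega)}{(1-\bar\theta)\,t\,(1-\omega)^2}.$$

The second term is positive. Hence part (ii) alone covers the whole ball of [8], with a smaller contraction factor. Parts (i) and (iii) also apply when (2) fails.

For a Lipschitz-like majorant, part (i) gives a simple radius.

**Corollary 4.** *Assume (A1) and (A2). Suppose that, for some $L>0$,*

$$\beta\|F'(x)-F'(x_*+\tau(x-x_*))\|\le L(1-\tau)\sigma(x),\qquad x\in B(x_*,\delta),\ \tau\in[0,1].$$

*Let $\lambda=c\beta L$, and assume that $\sqrt2\bar\theta<1$ and $\Delta:=1-\lambda^2-4\bar\theta^2(\sqrt2-\bar\theta)^2>0$. Put*

$$r:=\frac{\min\{\Delta/(6L),\,\delta\}}{1+2\bar\theta\kappa\,(1-\sqrt2\bar\theta)^{-1/2}} .$$

*Then GNM-AP is well defined for $x_0\in C\cap B(x_*,r)$, and every run from such a point converges to $x_*$ and satisfies (14).*

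*Proof.* Apply Theorem 3 with $f(t)=Lt^2/2-t$. Let $0<t<\min\{\Delta/(6L),\delta\}$, so that $\omega=Lt<\Delta/6\le1/6$. Then

$$\eta=\frac{\lambda}{1-\omega}+\frac\omega2\le\lambda+1.7\,\omega,\qquad\text{and hence}\qquad\eta^2\le\lambda^2+4\omega .$$

Put $\alpha_1=1+s-s^2$ and $\alpha_2=s^2(2-s)$. By (7), $(1-s)(\alpha_1-\alpha_2)=\Delta+\lambda^2$. Also, $(1-s)(\alpha_1+\alpha_2)=(1-s)(1+s+s^2-s^3)\le1$. Therefore

$$(1-s)\big[\alpha_1(1-\omega)^2-\alpha_2(1+\omega)^2\big]-\eta^2\ge\Delta-6\omega>0,$$

which says that $\Theta(t)<1$. Finally, $(\kappa+\omega)/(1-\omega)\le1.4\,\kappa$ and $1.4\sqrt2<2$, so $K(t)$ is at most the denominator of $r$. Letting $t$ approach $\min\{\Delta/(6L),\delta\}$ covers all of $C\cap B(x_*,r)$. □

The condition number still appears in this radius, through the product $\bar\theta\kappa$. The next example shows that it must.

**Example 1.** Let $C=\mathbb R^2_+$, $\kappa\ge1$ and $F(u,v)=(\kappa u,\ v-Lv^2/2,\ c)$. Then $x_*=0$, $\beta=1$, and $F'$ is Lipschitz continuous with constant $L$. The method is undefined at $(0,1/L)$, where $F'$ is not injective.

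Let $\theta_0=\theta>0$ and $x_0=(1/(L\theta\kappa),0)$. Then $y_0=0$, and $x_1=(0,1/L)$ passes the test in Step 2, since the left side is at most $1/L^2$ and the right side is $(1+\theta^2)/L^2$. So the radius of convergence is at most

$$\frac1L\min\Big\{1,\frac1{\theta\kappa}\Big\}\le\frac2{L(1+\theta\kappa)} .$$

When $\delta\ge1/L$, the radius in Corollary 4 is therefore optimal up to a factor that is bounded on compact subsets of the region (3).

### 3.1 Proof of Theorem 3

Proposition 5 and Lemma 6 use only (A1), (11), **h1** and **h2**. We write

$$\langle v,w\rangle_x:=\beta^2\langle F'(x)v,F'(x)w\rangle,\qquad\|v\|_x:=\beta\|F'(x)v\|,$$

and abbreviate $(v,w):=\langle v,w\rangle_{x_*}$ and $|v|:=\|v\|_{x_*}$. Then $\|v\|\le|v|\le\kappa\|v\|$. We also set

$$\ell(v):=\beta^2\langle F(x_*),F'(x_*)v\rangle,\qquad E(x):=F(x)-F(x_*)-F'(x)(x-x_*).$$

By (A1), $\ell\ge0$ on $C-x_*$. The following estimates are standard consequences of the majorant condition; compare [5].

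**Proposition 5.** *The number $\bar t$ is positive, and $\omega$ and $\eta$ are continuous and nondecreasing on $[0,\nu)$. If $t=\sigma(x)<\bar t$ and $\omega=\omega(t)$, then $\beta\|F'(x)-F'(x_*)\|\le\omega<1$ and*

$$(1-\omega)|v|\le\|v\|_x\le\min\{(1+\omega)|v|,\ (\kappa+\omega)\|v\|\}, \tag{15}$$

$$|\langle v,w\rangle_x-(v,w)|\le\omega(2+\omega)|v||w|,\qquad\beta\|E(x)\|\le tf'(t)-f(t). \tag{16}$$

*In particular, $F'(x)^*F'(x)$ is invertible.*

*Proof.* Since $\Omega$ is open and $f'(0)=-1$, we have $\bar t>0$. The function $\omega$ is convex and increasing, with $\omega(0)=0$. Hence

$$\frac{\omega(t)}t\qquad\text{and}\qquad\frac{tf'(t)-f(t)}t=\int_0^1[\omega(t)-\omega(\tau t)]\,d\tau$$

are nondecreasing, with limits $D^+f'(0)$ and $0$ as $t\downarrow0$. This proves the claims about $\eta$.

Taking $\tau=0$ in (11) gives $\beta\|(F'(x)-F'(x_*))v\|\le\omega\|v\|\le\omega|v|$. This implies (15) and the first inequality in (16). The second follows from (11) and

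$$E(x)=\int_0^1[F'(x_*+\tau(x-x_*))-F'(x)](x-x_*)\,d\tau .\qquad\square$$

**Lemma 6.** *Let $x\in C$ with $t=\sigma(x)<\bar t$, and let $x_+\in C$ satisfy (10) with $\theta<1$. Put $e=x-x_*$, $e_+=x_+-x_*$ and $\psi=\eta(t)\,t$. Then*

$$\ell(e_+-z)+\langle e_+,e_+-z\rangle_x\le\psi\|e_+-z\|_x+\theta^2\|e_+-e\|_x^2\qquad\forall\, z\in C-x_*. \tag{17}$$

*Moreover,*

$$|e_+|\le\frac{\psi+\theta\|e\|_x}{(1-\theta)(1-\omega(t))}. \tag{18}$$

*Proof.* We have $F(x)+F'(x)(x_+-x)=F(x_*)+E(x)+F'(x)e_+$. Put $v=e_+-z$. Inequality (10) at the point $x_*+z$, multiplied by $\beta^2$, becomes

$$\ell(v)+\langle e_+,v\rangle_x\le\theta^2\|e_+-e\|_x^2-\beta^2\langle F(x_*),(F'(x)-F'(x_*))v\rangle-\beta^2\langle E(x),F'(x)v\rangle .$$

By Proposition 5, the last two terms add up to at most

$$c\beta\,\omega(t)\|v\|+[tf'(t)-f(t)]\,\|v\|_x\le\psi\|v\|_x .$$

This proves (17).

Now take $z=0$ and write $P=\|e_+\|_x$ and $U=\|e\|_x$. Since $\ell(e_+)\ge0$, we get $P(P-\psi)\le\theta^2(P+U)^2$. Hence $P\le\psi+\theta(P+U)$, and (18) follows from (15). □

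The errors need not decrease monotonically in part (i), so we use a Lyapunov function. Let $\alpha_1=1+s-s^2\ge1$ and $\alpha_2=s^2(2-s)$, and put

$$V_t(x):=2\ell(x-x_*)+\alpha_1(1-\omega(t))^2|x-x_*|^2 .$$

**Lemma 7.** *Let $t\in(0,\bar t)$ satisfy $\Theta(t)<1$. Let $x\in C$ with $\sigma(x)\le t$, and let $x_+\in C$ satisfy (10) with $\theta=\bar\theta$. Then*

$$V_t(x_+)\le\max\{s,\Theta(t)\}\,V_t(x), \tag{19}$$

$$V_t(x_+)\le\alpha_1(1-\omega(t))^2K(t)^2\sigma(x)^2. \tag{20}$$

*Proof.* We keep the notation $e,e_+,\psi,P,U$ of Lemma 6 and its proof, and write $\omega=\omega(t)$, $\eta=\eta(t)$. By Proposition 5,

$$\psi\le\eta\,\sigma(x)\le\eta|e|,\qquad V_t(x_+)\le2\ell(e_+)+\alpha_1P^2 .$$

Take $z=se\in C-x_*$ in (17) and multiply by $2$. Young's inequality and $2\bar\theta^2=s^2$ give

$$2\ell(e_+)-2s\ell(e)+2\langle e_+,e_+-se\rangle_x\le\frac{\psi^2}{1-s}+(1-s)\|e_+-se\|_x^2+s^2\|e_+-e\|_x^2 .$$

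The coefficient of $\langle e_+,e\rangle_x$ is $-2s$ on both sides, so these terms cancel. What remains is

$$2\ell(e_+)+\alpha_1P^2\le2s\ell(e)+\alpha_2U^2+\frac{\psi^2}{1-s}\le2s\ell(e)+\Theta(t)\,\alpha_1(1-\omega)^2|e|^2 .$$

Since $\ell(e)\ge0$, this proves (19).

Next take $z=0$ in (17). This gives $2\ell(e_+)+2P^2\le2\psi P+s^2(P+U)^2$, and therefore

$$\begin{aligned}V_t(x_+)&\le-(1-s)P^2+2(\psi+s^2U)P+s^2U^2\\&\le\frac{(\psi+s^2U)^2}{1-s}+s^2U^2\le\frac{(\psi+sU)^2}{1-s}.\end{aligned}$$

Here $U\le(\kappa+\omega)\sigma(x)$. Also, $\Theta(t)<1$ implies $\eta\le\sqrt{(1-s)\alpha_1}\,(1-\omega)$. Since $\alpha_1\ge1$, we obtain (20). □

**Proof of Theorem 3.** (i) We have $\Theta(0)=[\alpha_2+\lambda^2/(1-s)]/\alpha_1$. This is less than one exactly when

$$\lambda^2<(1-s)(\alpha_1-\alpha_2)=(1-s)^2(1+2s-s^2),$$

which holds by **h3** and (7). By continuity, $\Theta(t)<1$ for small $t$.

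Let $t$ and $x_0$ be as in (i), and put $m=\max\{s,\Theta(t)\}<1$. Since $K(t)\ge1$, we have $\sigma(x_0)\le t$. Suppose that $\sigma(x_j)\le t$ for all $j<k$. Then $x_k$ is defined, by Proposition 5. Applying (20) to the first step and (19) to the later ones gives

$$\alpha_1(1-\omega(t))^2\sigma(x_k)^2\le V_t(x_k)\le m^{k-1}\alpha_1(1-\omega(t))^2K(t)^2\sigma(x_0)^2 .$$

This is (12), and it implies $\sigma(x_k)\le t$. The claim follows by induction.

(ii) If $\sigma(x_k)<\bar t$, then (18) and (15) give the first inequality in (13). Since $\chi$ is nondecreasing in both arguments, induction shows that $\sigma(x_k)\le\sigma(x_0)$ for all $k$ and gives the second inequality.

(iii) By Lemma 1(i) and monotonicity, $Q(\lambda,\theta_\infty)<1$. Fix $q>Q(\lambda,\theta_\infty)$. By upper semicontinuity, there are $\lambda'>\lambda$ and $\theta'\in(\theta_\infty,1/\sqrt2)$ with $Q(\lambda',\theta')<q$.

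Put $e_k=x_k-x_*$, $\omega_k=\omega(\sigma(x_k))$ and $\eta_k=\eta(\sigma(x_k))$ for large $k$. Then $\omega_k\to0$ and $\eta_k\to\lambda$. By (18), there is a constant $K_0$ with $|e_{k+1}|\le K_0|e_k|$ for large $k$. Combining (17) with (15) and (16), we obtain, for all $z\in C-x_*$,

$$\begin{aligned}\ell(e_{k+1}-z)+(e_{k+1},e_{k+1}-z)\le{}&\big[\eta_k(1+\omega_k)+K_0\,\omega_k(2+\omega_k)\big]\,|e_k|\,|e_{k+1}-z|\\&+\theta_k^2(1+\omega_k)^2|e_{k+1}-e_k|^2 .\end{aligned}$$

For large $k$, the bracket is at most $\lambda'$ and $\theta_k(1+\omega_k)\le\theta'$. So a tail of $\{e_k\}$ satisfies (8) with $D=C-x_*$ and parameters $\lambda',\theta'$. Lemma 2 gives $|e_k|=O(q^k)$. Since $q>Q(\lambda,\theta_\infty)$ was arbitrary, (14) follows. □

## 4 Lipschitz continuous derivatives

In this section we assume that, for some $L>0$,

$$\beta\|F'(x)-F'(y)\|\le L\|x-y\|,\qquad x,y\in B(x_*,\delta). \tag{21}$$

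With $H_*=F'(x_*)^*F'(x_*)$, define

$$\lambda_*:=\limsup_{x,y\to x_*,\ x\ne y}\frac{\|(F'(x)-F'(y))^*F(x_*)\|_{H_*^{-1}}}{\|x-y\|_{H_*}}. \tag{22}$$

By (21), $\lambda_*\le c\beta L$. The number $\widehat Q(\lambda,\theta)$ in (4) is the larger root of $(1-\theta^2)q^2-\lambda q-\theta^2$. It is less than one exactly when $\lambda+2\theta^2<1$.

**Theorem 8.** *Assume (A1), (A2), (21) and $\lambda_*+2\bar\theta^2<1$. Let $\widehat Q(\lambda_*,\bar\theta)<q<1$. Then there is $r>0$ such that GNM-AP is well defined for $x_0\in C\cap B(x_*,r)$, and every run from such a point converges to $x_*$ and satisfies, for $k\ge1$,*

$$\|x_{k+1}-x_k\|_{H_*}\le q\|x_k-x_{k-1}\|_{H_*},\qquad\|x_k-x_*\|_{H_*}\le\frac q{1-q}\|x_k-x_{k-1}\|_{H_*}. \tag{23}$$

*Consequently, every run converging to $x_*$ satisfies $\limsup_k\|x_k-x_*\|^{1/k}\le\widehat Q(\lambda_*,\bar\theta)$.*

*Proof.* Proposition 5 and Lemma 6 apply with $f(t)=Lt^2/2-t$. Recall that $|\cdot|=\beta\|\cdot\|_{H_*}$. For $0<t<\min\{1/L,\delta\}$, let $\mathcal E_t=\{x:|x-x_*|\le t\}$, and let $\lambda(t)$ be the supremum of the quotient in (22) over $\mathcal E_t$. Put

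$$\lambda_t:=\lambda(t)+Lt\Big(1+\frac{Lt}2\Big)+Lt(1+Lt).$$

Then $\lambda_t\to\lambda_*$ as $t\downarrow0$, so we may fix $t$ such that

$$(1-\bar\theta^2)(1-Lt)^2q^2>\lambda_tq+\bar\theta^2(1+Lt)^2. \tag{24}$$

Write $J_k=F'(x_k)$, $d_k=x_k-x_{k-1}$ and $M_k=F(x_{k-1})+J_{k-1}d_k$, and suppose that $x_{k-1},x_k\in\mathcal E_t$. Apply (10) to the step from $x_{k-1}$ with $z=x_{k+1}$, and to the step from $x_k$ with $z=x_k$. Adding the two inequalities gives

$$\begin{aligned}(1-\bar\theta^2)\|J_kd_{k+1}\|^2\le{}&\bar\theta^2\|J_{k-1}d_k\|^2-\langle F(x_k),(J_k-J_{k-1})d_{k+1}\rangle\\&-\langle F(x_k)-M_k,\,J_{k-1}d_{k+1}\rangle .\end{aligned}$$

By (21),

$$\beta\|F(x_k)-F(x_*)\|\le t+\frac{Lt^2}2,\qquad\beta\|F(x_k)-M_k\|\le\frac L2\|d_k\|^2\le Lt|d_k| .$$

Multiply the preceding inequality by $\beta^2$, and split $F(x_k)$ as $F(x_*)+[F(x_k)-F(x_*)]$ in its first inner product. Using (15) and the definition of $\lambda(t)$, we obtain

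$$(1-\bar\theta^2)(1-Lt)^2|d_{k+1}|^2\le\lambda_t|d_k||d_{k+1}|+\bar\theta^2(1+Lt)^2|d_k|^2 .$$

By (24), this forces $|d_{k+1}|\le q|d_k|$.

By (18), there is a constant $K_1$ such that $|d_1|\le K_1|x_0-x_*|$ whenever $x_0\in C\cap\mathcal E_t$. Choose

$$r=\frac{t}{\kappa\,[1+K_1/(1-q)]}.$$

Induction then gives $|x_k-x_*|\le|x_0-x_*|+|d_1|/(1-q)\le t$ for all $k$. So the run is well defined, the first inequality in (23) holds, and $\{x_k\}$ converges to some $\bar x\in C\cap\mathcal E_t$.

Put $\bar e=\bar x-x_*$ and pass to the limit in (10) with $z=x_*$. Since $F(\bar x)=F(x_*)+E(\bar x)+F'(\bar x)\bar e$ and $\beta\|E(\bar x)\|\le Lt|\bar e|/2$, we get

$$0\ge\beta^2\langle F(\bar x),F'(\bar x)\bar e\rangle\ge\ell(\bar e)+\big[(1-Lt)^2-\lambda_t\big]|\bar e|^2 .$$

The bracket is positive by (24), so $\bar x=x_*$. The second inequality in (23) follows by summing the first. The last assertion follows by applying (23) to a tail of the run, for each admissible $q$. □

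**Corollary 9.** *Assume (A1) and (A2), and let $F$ be twice continuously differentiable. Let $S$ be the Hessian of $x\mapsto\langle F(x_*),F(x)\rangle$ at $x_*$, and let $\lambda_S$ be the spectral radius of $H_*^{-1}S$. If $\lambda_S+2\bar\theta^2<1$, then the conclusions of Theorem 8 hold with $\lambda_*=\lambda_S$.*

*Proof.* Condition (21) holds for small $R$, and $(F'(x)-F'(y))^*F(x_*)=S(x-y)+o(\|x-y\|)$ as $x,y\to x_*$. Hence $\lambda_*=\|H_*^{-1/2}SH_*^{-1/2}\|=\lambda_S$. □

In particular, suppose that $F$ is analytic and satisfies Smale's condition $\beta\|F^{(n)}(x_*)\|/n!\le\gamma^{n-1}$ for $n\ge2$. Then $\lambda_S\le2\gamma c\beta$, so $\gamma c\beta+\bar\theta^2<1/2$ suffices for local linear convergence.

## 5 Sharpness of the conditions and rates

We now show that Theorems 3 and 8 are exact for every majorant function and all values of the constants.

**Theorem 10.** *Let $f$ satisfy **h1** and **h2**. Let $c\ge0$, $\beta>0$, $\kappa\ge1$ and $\theta_k\equiv\theta\in(0,1)$. Put $L=D^+f'(0)$ and $\lambda=c\beta L$, and suppose first that $\lambda<1$. Consider two cases:*

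**a)** *$q=Q(\lambda,\theta)$;*

**b)** *$q=\widehat Q(\lambda,\theta)$.*

*In each case there is a problem (1) in $\mathbb R^3$, with $C$ a triangle, that has the constants $c,\beta,\kappa$ and satisfies (A1) and (11). In case (b), $F$ is a polynomial of degree at most two, (21) holds, and $\lambda_*=\lambda$. This problem has runs starting arbitrarily close to $x_*$ that behave as follows:*

- *if $q\le1$, then $\|x_{k+1}-x_*\|/\|x_k-x_*\|\to q$;*
- *if $q>1$, the run alternates between two distinct points.*

*If $\lambda\ge1$, there is a quadratic problem with the constants $c,\beta,\kappa$, satisfying (A1), (11) and (21), that has such two-cycles arbitrarily close to $x_*$.*

*Proof.* It suffices to work in $\mathbb R^2$ with $\beta=\kappa=1$ and with $c\beta$ in place of $c$. Indeed, given such an example $(F,C)$, the map $(x,u)\mapsto\beta^{-1}(F(x),\kappa u)$ on $C\times\{0\}$ has the required constants and the same runs. So let $\beta=\kappa=1$ and $\lambda=cL<1$.

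*Step 1: the directions.* We find unit vectors $a,b\in\mathbb R^2$ with $-1<\langle a,b\rangle\le0$, and a vector $w$, such that $g:=qb+w$ satisfies

$$\|w\|=\lambda,\qquad\langle w,b\rangle\le0,\qquad\langle g,a\rangle=0,\qquad\langle g,qb\rangle=\theta^2\|qb-a\|^2. \tag{25}$$

In case (b), take $a=(1,0)$, $b=(0,1)$ and $w=-\lambda b$. The last condition in (25) is then $q(q-\lambda)=\theta^2(1+q^2)$, the equation defining $\widehat Q$. When $\lambda=0$, the two cases coincide.

In case (a) with $\lambda>0$, take $\mu$ and $s$ from Lemma 1(ii), and put $\xi=\mu s/(1-\mu)>0$. From (6) and $s(1-\mu)=2\theta^2$, we get

$$(1-\mu)(q^2-\xi^2)=\theta^2(1+q^2+2\xi). \tag{26}$$

In particular $\xi<q$, so there are unit vectors $a,b$ with $\langle a,b\rangle=-\xi/q$. Let $w=-\mu(qb-sa)$. Then $\langle w,b\rangle<0$ and $g=(1-\mu)(qb+\xi a)$. Hence $\langle g,a\rangle=0$, and (26) is the last condition in (25). Finally, we use $B_\mu=q^2A_\mu$, then (6), then $\xi=\mu\xi+\mu s$, to get

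$$\lambda^2=\mu\,(q^2A_\mu-2\theta^2-\mu s^2)=\mu\,(2s\xi+\mu q^2-\mu s^2)=\mu^2(q^2+2s\xi+s^2)=\|w\|^2 .$$

*Step 2: the problem.* We construct a positively $2$-homogeneous function $\phi\in C^1(\mathbb R^2)$ that is invariant under the reflection exchanging $a$ and $b$ and satisfies

$$c\nabla\phi(a)=w,\qquad\|\nabla\phi(x)\|\le L\|x\| .$$

If $\lambda=0$, take $\phi=0$. In case (b) with $\lambda>0$, take $\phi(u,v)=-Luv$.

In case (a) with $\lambda>0$, use polar coordinates $(t,\vartheta)$, with radial and angular unit vectors $e_t,e_\vartheta$. Choose them so that $a$ and $b$ have angles $\vartheta_0$ and $-\vartheta_0$, where $0<\vartheta_0<\pi/2$. At the point $a$, write $w=\lambda(\cos\zeta_0\,e_t-\sin\zeta_0\,e_\vartheta)$.

Choose a smooth, even, $2\pi$-periodic function $\zeta$ with $\zeta(\vartheta_0)=\zeta_0$, $\zeta'(\vartheta_0)=2$ and $|\zeta'|\le2$. To obtain one, integrate a bump function supported in $(0,\pi)$ and extend evenly. Set $\phi=\frac L2t^2\cos\zeta(\vartheta)$. Then

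$$\nabla\phi=Lt\,\big(\cos\zeta\;e_t-\tfrac12\zeta'\sin\zeta\;e_\vartheta\big),$$

so $\phi$ has the required properties.

Now define

$$F(x)=(x,\ c+\phi(x))\in\mathbb R^3,\qquad C=\operatorname{conv}\{0,a,b\},\qquad x_*=0 .$$

Then $F'(0)^*F(0)=0$, $\|F(0)\|=c$ and $\beta=\kappa=1$. By the homogeneity of $\nabla\phi$ and the convexity of $f'$,

$$\|F'(x)-F'(\tau x)\|\le L(1-\tau)\|x\|\le f'(\|x\|)-f'(\tau\|x\|),\qquad\|x\|<R .$$

So (11) holds. In case (b), (21) holds as well, and $\lambda_*=\lambda$.

*Step 3: acceptable steps.* Let $x=ta$ and $x_+=tpb$, where $t,p>0$ and $t$ is small. Euler's identity $\langle\nabla\phi(x),x\rangle=2\phi(x)$ gives

$$F'(x)^*[F(x)+F'(x)(x_+-x)]=t\,\tilde g,\qquad\tilde g:=pb+\varrho w,$$

where

$$\varrho=1+\frac{t^2}{c^2}\Big(p\langle w,b\rangle-\frac12\langle w,a\rangle\Big). \tag{27}$$

If $\lambda=0$, we set $\varrho=1$ instead. Every $z\in C$ is a nonnegative combination of $a$ and $b$, and $\|F'(x)v\|\ge\|v\|$ for all $v$. Therefore (10) holds whenever

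$$\langle\tilde g,a\rangle\ge0,\qquad0\le\langle\tilde g,pb\rangle\le\theta^2\|pb-a\|^2. \tag{28}$$

By symmetry, the step from $tb$ to $tpa$ is then accepted as well. Note also that $\langle w,a\rangle=-q\langle a,b\rangle\ge0$, by (25).

*Step 4: the case $q\le1$.* Choose $p=\varrho q$. For $\lambda>0$, equation (27) then has the solution

$$\varrho=\varrho(t)=\frac{c^2-t^2\langle w,a\rangle/2}{c^2-t^2q\langle w,b\rangle}.$$

In all cases, $\varrho(t)\in(0,1]$ for small $t$, and $\varrho(t)\to1$ as $t\downarrow0$. Since $\tilde g=\varrho g$, we have $\langle\tilde g,a\rangle=0$ and

$$0\le\langle\tilde g,pb\rangle=\varrho^2\theta^2\|qb-a\|^2\le\theta^2\|\varrho qb-a\|^2 .$$

The last inequality uses $\varrho\le1$ and $\langle a,b\rangle\le0$. Thus (28) holds.

So for every small $t_0>0$ there is a run that alternates between the two rays, with norms $t_{k+1}=q\varrho(t_k)t_k\le t_k$. If $t_k\to0$, then $t_{k+1}/t_k\to q$. Otherwise $q=1$ and $t_k$ has a positive limit, so the ratio again tends to $q$.

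*Step 5: the case $q>1$.* Choose $p=1$. By (27), $\varrho\to1$ as $t\downarrow0$. Hence $\langle\tilde g,a\rangle=(1-\varrho q)\langle a,b\rangle\ge0$ for small $t$.

The quadratic

$$p\mapsto\langle pb+w,pb\rangle-\theta^2\|pb-a\|^2$$

is convex, is negative at $0$, and vanishes at $q$. It is therefore negative at $1$, and so

$$0<1-\lambda\le\langle b+w,b\rangle<\theta^2\|b-a\|^2 .$$

Consequently (28) holds for all small $t$, and $ta,tb,ta,\dots$ is a run.

Finally, let $\lambda\ge1$. Choose $L'\in(0,L)$ with $1-2\theta^2<c\beta L'<1$, and apply case (b) to the majorant $L't^2/2-t$. There $q>1$, and the resulting problem also satisfies (11) for $f$ and (21) for $L$. □

**Remark 3.** Fix $0<s=\sqrt2\theta<1$. By Theorems 3, 8 and 10, the exact conditions for local R-linear convergence of all runs on all problems are

$$\lambda<(1-s)\sqrt{1+2s-s^2}\quad\text{under (11)},\qquad\qquad c\beta L<1-s^2\quad\text{under (21)}.$$

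The first bound is strictly smaller than the second, because $1+2s-s^2<(1+s)^2$. For $\theta=1/3$ they are $0.693\ldots$ and $7/9$. Both tend to $1$ as $\theta\to0$, so the difference between the two classes is caused by the inexact projections.

## 6 Final remark

For a stationary point with injective derivative and a fixed positive tolerance, we have found the exact worst-case condition for local R-linear convergence of GNM-AP and its exact worst-case rate. This was done both under the majorant condition and under a Lipschitz condition. None of these depends on the condition number.

We have not determined the exact radius of convergence. For the Lipschitz-like majorant, Corollary 4 and Example 1 show that its order is $1/[L(1+\theta\kappa)]$, provided $\delta\ge1/L$ and $(\lambda,\theta)$ stays in a compact subset of the region (3). It also remains open whether a specific inner solver, such as the conditional gradient method [7], permits larger tolerances than the acceptance test alone.
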